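# Three Moments and No More: The Exact Price of $L_q$ Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-moment stability yields high-probability generalization bounds, and these bounds improve with the number of moments assumed. We determine how many moments an accurate algorithm can be guaranteed to have. Every learning problem with bounded loss and minimax rate $n^{-\alpha}$, $0<\alpha\le 1/2$, admits a randomized rule whose excess risk and $L_q$ stability are both $O(n^{-\alpha})$ for all $q\le 1+1/\alpha$. This threshold is sharp. Beyond it, the best rate that can be guaranteed is $n^{-\alpha q/((1+\alpha)(q-1))}$, with no logarithmic factors. At the rate $n^{-1/2}$, exactly three moments are free, one more than bagging guarantees. The upper bound assumes neither uniform convergence nor consistency of empirical risk minimization. It rests on a structural theorem: in every problem, some learner of optimal rate approximates the individual training losses of an empirical minimizer.

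## 1 Introduction

Stability bounds generalization error by the effect of one observation on the learned loss. The classical theory bounds this effect uniformly (Bousquet and Elisseeff, 2002). Later work requires only light tails (Kontorovich, 2014) or moment bounds (Celisse and Guedj, 2016). Lei, Bonnerjee, Han and Wu (2026) show that a single finite moment of a stability envelope gives a Nagaev-type bound, whose polynomial tail has the order of that moment.

These results take the order of the moment as given. They do not say whether an accurate algorithm with that much stability exists. We ask how many moments of stability can always be obtained at the minimax rate, and what further moments cost.

### 1.1 Main Contributions

- We answer both questions for general learning problems with bounded loss.

  **Theorem 1.1 (Corollary 2.3, informal).** *Among problems learnable at rate $n^{-1/2}$, the best guarantee on excess risk plus $L_q$ stability is of order $n^{-1/2}$ for $q\le3$, and of order $n^{-q/(3q-3)}$ for $q\ge3$.*

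- We turn an arbitrary learner into one that imitates empirical risk minimization (ERM) on the training points and still generalizes, even when ERM does not (Theorem 2.4).

- We show that heavy-tailed stability can be unavoidable. On one problem with losses in $[0,1]$, a rate-optimal rule has $L_3$ stability $O(n^{-1/2})$, yet no rate-optimal rule has polynomially small sub-Weibull stability (Corollary 3.3).

### 1.2 Related Work

**Stability and generalization.** The bounds of Feldman and Vondrák (2019) and Bousquet et al. (2020) for uniform stability were made sharp by Nguyen-Cung and Nguyen (2026) and Dewasurendra (2026). Abou-Moustafa and Szepesvári (2019) and Yuan and Li (2023) derive tail bounds from $L_q$ stability. We study the existence of accurate algorithms satisfying such hypotheses.

**Stabilizing a learner.** Shalev-Shwartz et al. (2010) use subsampling to prove that every learnable problem has a stable learner, at a polynomial loss in rate. Dagan and Feldman (2020) nearly remove the loss for binary classification. Soloff et al. (2024) show that bagging gives $L_2$ stability to any bounded algorithm. Theirs is the closest upper bound to ours.

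**The cost of stability.** Chakraborty et al. (2026) study minimax risk under $\ell_q$ stability constraints for mean estimation and nonparametric regression. We determine the extremal trade-off over all bounded-loss problems with a given rate.

## 2 Main Results

### 2.1 Preliminaries

A *problem* is a loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$. We take both sets countable to avoid questions of measurability. A *predictor* is a distribution on $\mathcal H$, identified with its expected loss $f(z)=\mathbb E_h\ell(h,z)$. A *rule* $A$ maps each finite sample $S$ to a predictor $A_S$. Write $R(f)=\mathbb E_{z\sim P}f(z)$ and $R^*=\inf_fR(f)$, and set

$$
\mathrm{Ex}_n(A)=\sup_P\big(\mathbb E_{S\sim P^n}R(A_S)-R^*\big),\qquad
\varepsilon_n=\inf_A\mathrm{Ex}_n(A),\qquad J_m=1+\sum_{k=0}^{m-1}\varepsilon_k .
$$

The sequence $J_m$ is nondecreasing and concave. If $\varepsilon_n\lesssim n^{-\alpha}$ with $\alpha\le1/2$, then $J_m\lesssim m^{1-\alpha}$.

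Let $S^i$ be $S$ with its $i$-th point resampled. Let $I$ be uniform on $[n]$ and let $z\sim P$, both independent of everything else. The *$L_q$ stability* of $A$ is

$$
\beta_{n,q}(A)=\sup_P\|\Delta\|_{L_q},\qquad \Delta=A_S(z)-A_{S^I}(z).
$$

Our upper bound holds for every fixed sample. We identify a sample $U=(z_i)_{i\in U}$ with its index set and write $U-j$ for deletion. Put $f[U]=\sum_{i\in U}f(z_i)$ and $L(U)=\inf_ff[U]$. Define

$$
\mathcal E(A,U)=A_U[U]-L(U)+\sum_{j\in U}|A_U(z_j)-A_{U-j}(z_j)|,
$$

$$
c_{ij}(A,U)=A_{U-j}(z_j)-A_{U-j-i}(z_j)\quad(i\ne j),\qquad c_{jj}=0 .
$$

Thus $\mathcal E$ adds empirical suboptimality to leave-one-out instability, and $c_{ij}$ is the influence of $z_i$ on the held-out loss at $z_j$. A *$\theta$-subset* keeps each index independently with probability $\theta$. The letter $C$ denotes absolute constants.

### 2.2 The Price of $L_q$ Stability

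**Theorem 2.1.** *For every problem and all integers $1\le k\le n$, there is a permutation-invariant rule $A$ such that, for every sample $U$ of size at most $n+1$ and every $3\le q<\infty$,*

$$
\mathcal E(A,U)\le C\,\frac nk\,J_k,\qquad \sum_{i,j}|c_{ij}(A,U)|^q\le C\Big(\frac kn\Big)^{q-2}J_k. \tag{1}
$$

*Consequently, for $3\le q\le\infty$,*

$$
\mathrm{Ex}_n(A)\le \frac{CJ_k}{k},\qquad \beta_{n,q}(A)\le \frac{Ck}{n}\Big(\frac{J_k}{k^2}\Big)^{1/q}. \tag{2}
$$

The whole trade-off is optimal.

**Theorem 2.2.** *For every $0<\alpha\le1/2$ there are a problem and a constant $c_\alpha>0$ with the following properties.*

1. *We have $\varepsilon_n\asymp n^{-\alpha}$, and every ERM attains this rate.*
2. *For all $n\ge1$, $3\le q\le\infty$ and $0<\eta\le2^{-20}$, every rule with $\mathrm{Ex}_n(A)\le\eta$ satisfies*

$$
\beta_{n,q}(A)\ge\frac{c_\alpha}{n}\,\eta^{-\frac1\alpha+\frac{1+\alpha}{\alpha q}}. \tag{3}
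$$

**Corollary 2.3.** *For $0<\alpha\le1/2$ and $1<q\le\infty$, let*

$$
\gamma=\min\Big\{\alpha,\ \frac{\alpha}{1+\alpha}\cdot\frac q{q-1}\Big\}.
$$

*Every problem with $\varepsilon_n\lesssim n^{-\alpha}$ satisfies $\inf_A\{\mathrm{Ex}_n(A)+\beta_{n,q}(A)\}\lesssim n^{-\gamma}$. One such problem satisfies the reverse inequality for all $n$ and $q$. The rate is preserved in every such problem if and only if $q\le1+1/\alpha$.*

**Remark.** Table 1 compares the general guarantees. Its second row follows by interpolating the bounds $\beta_{n,2}\lesssim\sqrt k/n$ and $\beta_{n,\infty}\le k/n$ for bags of size $k\le n/2$.

*Table 1. Excess risk plus $L_q$ stability when $\varepsilon_n\lesssim n^{-1/2}$.*

| Method | Rate $n^{-1/2}$ for | Rate otherwise |
|---|---|---|
| Subsampling (Shalev-Shwartz et al., 2010) | not guaranteed | $n^{-1/3}$ |
| Bagging (Soloff et al., 2024) | $q\le2$ | $n^{-q/(3q-2)}$ |
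| Corollary 2.3 (optimal) | $q\le3$ | $n^{-q/(3q-3)}$ |

### 2.3 Imitating an Empirical Minimizer

Let $\mathcal K_S\subset[0,1]^S$ be the closure of the set of loss vectors of predictors on $S$. For each multiset $S$, fix any $y(S)\in\mathcal K_S$ with coordinate sum $L(S)$. When an ERM exists, its loss vector is such a choice.

**Theorem 2.4.** *For every problem there is a permutation-invariant rule $B$ such that, for every sample $S$,*

$$
B_S[S]-L(S)+\sum_{i\in S}\big(B_S(z_i)-y_i(S)\big)^2\le2J_{|S|}, \tag{4}
$$

*and, for every sample $U$ with a random $\frac12$-subset $S$,*

$$
\mathbb E\,B_S[U]\le L(U)+CJ_{|U|}. \tag{5}
$$

The rule is a self-consistent weighted bootstrap of a near-minimax learner. Each observation is reweighted by the amount by which the ensemble's loss there exceeds the minimizer's.

## 3 Applications

### 3.1 Empirical Risk Minimization

ERM can be inconsistent in learnable problems (Shalev-Shwartz et al., 2010). Nevertheless, its training losses are always close to those of a rule that generalizes.

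**Corollary 3.1.** *If $S$ is an i.i.d. sample of Poisson$(n)$ size, the rule $B$, which obeys (4), satisfies $\mathbb ER(B_S)-R^*\le CJ_n/n$.*

### 3.2 Transductive Learning

In the leave-one-out model (see Dughmi et al., 2024), accuracy is compatible with a cubic tail bound on the influences.

**Corollary 3.2.** *Some rule satisfies, on every population $U$ of size $n+1$ and for all $t>0$,*

$$
\sum_jA_{U-j}(z_j)\le L(U)+CJ_n,\qquad \#\{(i,j):|c_{ij}(A,U)|>t\}\le CJ_nt^{-3}.
$$

### 3.3 Lipschitz and Sub-Weibull Stability

The $(L_p,\beta)$-Lipschitz stability of Lei et al. (2026), with envelope $H$, implies $\|\Delta\|_p\le\beta\|H\|_p$. Our lower bounds therefore apply to it. They also show that finite moments cannot be replaced by exponential ones.

**Corollary 3.3.** *Take $\alpha=1/2$ in Theorem 2.2, and fix $M,a>0$. For large $n$, every rule with $\mathrm{Ex}_n(A)\le Mn^{-1/2}$ satisfies*

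$$
\beta_{n,q}(A)\ge c_Mn^{-3/(2q)}\quad(q\ge3),\qquad \sup_P\|\Delta\|_{\psi_a}\ge c_{M,a}(\log n)^{-1/a}.
$$

## 4 Conclusion and Future Works

A problem with rate $n^{-\alpha}$, $\alpha\le 1/2$, supports $1+1/\alpha$ moments of stability at no cost, and in general no more. Our positive result concerns the moments of $\Delta$ and does not supply the pointwise envelope assumed by Lei et al. Three questions remain: **(i)** the threshold for unbounded losses, **(ii)** the threshold for $\alpha>1/2$, and **(iii)** whether the rule $B$, which is defined through a fixed point, can be computed efficiently.

# Appendices

## A Technical Novelty Compared to Existing Literature

Bagging bounds the Euclidean norm of each column of $(c_{ij})$ (Soloff et al., 2024). It does not control the rows, since one training point may affect every test point. ERM losses behave like derivatives of $L$, so their influence matrix is nearly symmetric and the column bound transfers to the rows. Theorem 2.4 makes this symmetry available when ERM fails. A matching duality then gives the third moment.

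Several ingredients are borrowed.

- Lemma B.1(b) sharpens the main converse lemma of Shalev-Shwartz et al. (2010).
- Lemma B.2 uses offsets as in Liang et al. (2015) and soft-max replacement as in Chatterjee (2005).
- The change of measure in §B.2 is the standard PAC-Bayes device.
- The lower bound adapts the $\mathbb Z/2$-homology covers of Arzhantseva et al. (2012) and the large-girth obstruction of Willett (2011).
- Chakraborty et al. (2026) also bound stability along mixture paths.

## B Proofs of Theorems in Section 2

### B.1 Technical Lemmas

We use four known facts. Norms without a subscript are Euclidean.

**(F1) Sudakov minoration for signs** (Talagrand, 2014, Chapter 5). If the points of $V\subset[-1,1]^m$ are at mutual distance at least $a$, and $\sigma$ is a uniform sign vector, then $\min\{a\sqrt{\log|V|},a^2\}\le C\,\mathbb E\max_{v\in V}\langle\sigma,v\rangle$.

**(F2) Convex infimum convolution** (Maurey, 1991). Let $u$ have independent coordinates in $[-1,1]$ and let $\varphi$ be convex. Then $\mathbb E\exp\inf_w\{\varphi(w)+\|u-w\|^2/16\}\le\exp\mathbb E\varphi(u)$. In particular, for a bounded family of pairs $(a,b)$,

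$$
\log\mathbb E\exp\sup_{(a,b)}\{\langle a,u\rangle+b-4\|a\|^2\}\le\mathbb E\sup_{(a,b)}\{\langle a,u\rangle+b\}.
$$

**(F3) Change of measure.** $\mathbb E_QX\le \mathrm{KL}(Q\|Q_0)+\log\mathbb E_{Q_0}e^X$.

**(F4) Egerváry's theorem.** If $\sum_j|c_{\pi(j)j}|\le M$ for every permutation $\pi$, there are $u_i,v_j\ge0$ with $|c_{ij}|\le u_i+v_j$ and $\sum_i u_i+\sum_j v_j\le M$.

Put $e_k=\varepsilon_k+2^{-k-1}$, a decreasing sequence. Fix a base rule with excess risk at most $e_k$ at each size $k$. By averaging over orderings, we may take it permutation-invariant. For $N\in\mathbb N^U$, let $h_N$ be its output on the sample with $N_i$ copies of $z_i$. For weights $\lambda\ge0$, put $L(\lambda)=\min_{f\in\mathcal K_U}\langle\lambda,f\rangle$.

**Lemma B.1.**

*(a) If $N_i\sim\mathrm{Poi}(\lambda_i)$ are independent and $\sum_i\lambda_i\le m$, then $\mathbb E\langle\lambda,h_N\rangle\le L(\lambda)+J_m$.*

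*(b) If $T$ is a $\theta$-subset of $U$ and $\theta|U|\le m$, then $0\le\theta L(U)-\mathbb EL(T)\le4J_m$.*

*Proof.* The function $\tilde e(t)=\mathbb Ee_{\mathrm{Poi}(t)}$ is nonincreasing. For $t\le m$, Jensen's inequality gives

$$
t\tilde e(t)\le\int_0^t\tilde e=\mathbb E\sum_{k<\mathrm{Poi}(t)}e_k\le J_m .
$$

Given $|N|=\sum_iN_i$, the resample is i.i.d. from the normalized weights. Hence

$$
\mathbb E\langle\lambda,h_N\rangle\le L(\lambda)+\Big(\sum_i\lambda_i\Big)\mathbb Ee_{|N|}, \tag{6}
$$

which proves (a).

For (b), let $P$ be the empirical law of $U$. Let $\Pi_t$ be an i.i.d. sample from $P$ of size $\mathrm{Poi}(t)$, and put $G(t)=tR^*-\mathbb EL(\Pi_t)\in[0,t]$. Resample $\Pi_t$ with $\lambda_i=\log2$. The selected points $V$ and the unselected points $V'$ are independent copies of $\Pi_{t/2}$, and $V'$ is independent of $h_N$. Therefore

$$
\mathbb Eh_N[\Pi_t]\ge\mathbb EL(V)+\tfrac t2R^*=tR^*-G(t/2).
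$$

By (6) and $|N|\ge|V|$,

$$
\mathbb Eh_N[\Pi_t]\le\mathbb EL(\Pi_t)+\mathbb E\big[(|V|+|V'|)e_{|V|}\big]\le tR^*-G(t)+t\tilde e(t/2).
$$

Thus $G(t)\le G(t/2)+4\int_{t/4}^{t/2}\tilde e$. Iterating gives $G(t)\le4J_m$ for $t\le m$.

Taking $t=\theta|U|$ proves the upper bound for Poisson$(\theta)$ weights. A Bernoulli variable precedes the Poisson variable of the same mean in convex order, and $L$ is concave. So the bound also holds for $T$. The lower bound is Jensen's inequality. ∎

Now fix $U$ and write $J=J_{|U|}$. Put $\mathcal G=\mathcal K_U-y(U)$ and $x(g)=\sum_ig_i$, which is nonnegative on $\mathcal G$. For i.i.d. Bernoulli variables $\delta_i$ of any mean, Lemma B.1(b) says

$$
\mathbb E\sup_{g\in\mathcal G}\langle-\delta,g\rangle\le4J. \tag{7}
$$

**Lemma B.2.** *There are an absolute constant $C_0$ and a map $v:\mathcal G\to\mathcal G$ such that $\|g-v(g)\|^2\le C_0(x(g)+J)$ and*

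$$
\mathbb E\sup_{g\in\mathcal G}\{\langle\xi,v(g)\rangle-x(g)/8\}\le CJ
$$

*for every $\xi$ with independent centered coordinates in $[-1,1]$.*

*Proof.* Let $\nu=2^{-10}$. For $k\ge0$, let $a_k=2^kJ$ and $\mathcal G_k=\{g\in\mathcal G:x(g)\le a_k\}$. Writing $\sigma=1-2\delta$ in (7) gives $\mathbb E\sup_{\mathcal G_k}\langle\sigma,g\rangle\le9a_k$. By (F1), for a large absolute $C_1$, a maximal $\sqrt{C_1a_k}$-separated set $V_k\subset\mathcal G_k$ has $\log|V_k|\le\nu a_k/64$.

Given $g$, take the least $k$ with $g\in\mathcal G_k$, and let $v(g)$ be a nearest point of $V_k$. Since $a_k\le2x(g)+J$, the distance bound holds. The supremum in the lemma is at most $\Psi(\xi)+J/16$, where

$$
\Psi(\xi)=\frac1\nu\log\sum_k\sum_{v\in V_k}\exp\{\nu(\langle\xi,v\rangle-a_k/16)\}.
$$

Let $\xi_i'=1/32-128\delta_i$, with independent $\delta_i\sim\mathrm{Bernoulli}(2^{-12})$. These variables are centered, bounded by $128$, and have variance at least $2$.

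Let $\psi$ be $\Psi$ as a function of one coordinate. Then $\psi''/\nu$ and $\psi'''/\nu^2$ are the second and third central moments of a variable in $[-1,1]$. So $|\psi'''|\le2\nu\psi''$, and $\psi''$ stays within a factor $e^{1/4}$ of $\psi''(0)$ on $[-128,128]$. Taylor's formula gives

$$
\mathbb E\psi(\xi_i)\le\psi(0)+\tfrac12e^{1/4}\psi''(0)\le\psi(0)+e^{-1/4}\psi''(0)\le\mathbb E\psi(\xi_i').
$$

Replacing the coordinates one at a time yields $\mathbb E\Psi(\xi)\le\mathbb E\Psi(\xi')$. Finally, $\langle\xi',v\rangle\le a_k/32+128\sup_g\langle-\delta,g\rangle$ on $V_k$. By (7) and $a_k\ge2^k$,

$$
\mathbb E\Psi(\xi')\le512J+\nu^{-1}\log\sum_ke^{-\nu a_k/64}\le CJ.\qquad∎
$$

### B.2 Proof of Theorem 2.4

**The rule.** For $\zeta\in[-1,1]^S$, draw $N_i\sim\mathrm{Poi}((1+\zeta_i)/2)$ independently. The map $\zeta\mapsto(\mathbb Eh_N(z_i)-y_i(S))_{i\in S}$ sends the cube continuously into itself. By Brouwer's theorem it has a fixed point $\zeta(S)$, which we choose once per multiset. Let $B_S=\mathbb Eh_N$ at this point.

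Since $L(\lambda)\le\langle\lambda,y(S)\rangle$, Lemma B.1(a) gives $\langle1+\zeta,\zeta\rangle\le2J_{|S|}$. This is (4). Also $\|\zeta\|^2\le2J_{|S|}$, because $\sum_i\zeta_i=B_S[S]-L(S)\ge0$.

**Change of measure.** Fix $U$ and a $\frac12$-subset $S$. Let $\sigma_i=1$ on $S$ and $\sigma_i=-1$ elsewhere. Extend $N$ by zero off $S$. Let $Q$ be the law of $(\sigma,N)$, and let $Q_0$ be the law obtained by replacing $\zeta(S)$ with $0$. Unmarked expectations are under $Q$. We have

$$
\mathrm{KL}(Q\|Q_0)=\tfrac12\mathbb E\sum_{i\in S}\big[(1+\zeta_i)\log(1+\zeta_i)-\zeta_i\big]\le\tfrac12\mathbb E\|\zeta\|^2\le J .
$$

Under $Q_0$ the pairs $(\sigma_i,N_i)$ are independent. The variables $\delta_i=\mathbf 1\{N_i>0\}$ have mean $p=(1-e^{-1/2})/2<1/4$, and

$$
u_i:=\mathbb E_{Q_0}[\sigma_i\mid N]=\frac{\delta_i-p}{1-p}\in[-1,1].
$$

Let $g=h_N|_U-y(U)$ and $d(g)=g-v(g)$. Both are functions of $N$. We must show that $X:=\mathbb Ex(g)\le CJ$. By (4), $\mathbb E\sum_{i\in S}g_i\le2J$. Since $x(g)=2\sum_{i\in S}g_i-\langle\sigma,g\rangle$,

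$$
X\le4J+\mathbb E\langle-\sigma,v(g)\rangle+\mathbb E\langle u-\sigma,d\rangle+\mathbb E\langle-u,d\rangle. \tag{8}
$$

**First term.** The vector $\sigma$ is uniform under $Q$. Lemma B.2 bounds this term by $X/8+CJ$.

**Second term.** For $s>0$, Hoeffding's lemma conditional on $N$ gives $\mathbb E_{Q_0}\exp\{s\langle u-\sigma,d\rangle-s^2\|d\|^2/2\}\le1$. By (F3), this term is at most $\frac s2\mathbb E\|d\|^2+J/s$.

**Third term.** For every $g'\in\mathcal G$,

$$
\langle-u,d(g')\rangle=\frac p{1-p}x(g')+\frac{\langle-\delta,g'\rangle}{1-p}+\langle u,v(g')\rangle .
$$

As $p/(1-p)+1/8<1/2$, (7) and Lemma B.2 give

$$
\mathbb E_{Q_0}\sup_{g'\in\mathcal G}\{\langle-u,d(g')\rangle-x(g')/2\}\le CJ.
$$

Apply (F2) under $Q_0$ to the pairs $(-sd(g'),-sx(g')/2)$, and then apply (F3). This bounds the third term by $X/2+4s\,\mathbb E\|d\|^2+CJ+J/s$.

Finally, $\mathbb E\|d\|^2\le C_0(X+J)$. With $s=1/(36C_0)$, (8) becomes $X\le\frac34X+CJ$. This proves (5). ∎

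### B.3 Proof of Theorem 2.1

We bag twice. For a $\frac12$-subset $S$ of $U$, define $F_U=\mathbb EB_S$ and $A^\circ_U=\mathbb EF_S$. In Steps 1–3, $U$ is fixed, $J=J_{|U|}$, and $\sigma$ is the sign vector of $S$.

**Step 1: matchings carry little influence.** Let $H$ be any rule and $\pi$ a permutation of $U$. Let $s_j\in\{\pm1\}$ be the sign of $\mathbb E\sigma_{\pi(j)}H_S(z_j)$. Then $S'=\{j:s_j\sigma_{\pi(j)}=-1\}$ is again a $\frac12$-subset. By $H_S[S']\ge L(S')$ and Lemma B.1(b),

$$
\sum_j|\mathbb E\sigma_{\pi(j)}H_S(z_j)|=\mathbb E\big(H_S[U]-2H_S[S']\big)\le\mathbb EH_S[U]-L(U)+8J. \tag{9}
$$

We have $F_U(z_j)-F_{U-j}(z_j)=\mathbb E\sigma_jB_S(z_j)$. Taking $H=B$ and $\pi$ the identity, (5) and (9) give

$$
\mathcal E(F,U)\le CJ_{|U|}\quad\text{for every }U. \tag{10}
$$

It follows that

$$
\mathbb EF_S[U]=\mathbb E\sum_{j\in S}\big(F_S(z_j)+F_{S-j}(z_j)\big)\le2\mathbb EL(S)+CJ\le L(U)+CJ.
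$$

Write $c_{ij}=c_{ij}(A^\circ,U)=\mathbb E\sigma_iF_{S-j}(z_j)$. By (10), $\sum_j\mathbb E|F_S(z_j)-F_{S-j}(z_j)|\le CJ$. So (9) with $H=F$ yields

$$
\sum_j|c_{\pi(j)j}|\le CJ\quad\text{for every }\pi. \tag{11}
$$

**Step 2: the held-out losses are nearly a gradient.** Let $T$ be a $\frac12$-subset of $S$ and put $\Lambda(S)=2\mathbb E_TL(T)$. Define

$$
\partial_j\Lambda(S)=\Lambda(S\cup\{j\})-\Lambda(S-j)\in[0,1],\qquad\rho_j(S)=F_{S-j}(z_j)-\partial_j\Lambda(S).
$$

Neither quantity depends on $\sigma_j$. For $j\in T$, put $\Gamma_j(T)=L(T)-L(T-j)-y_j(T)$. Restricting $y(T)$ to $T-j$ shows $\Gamma_j\ge0$, and clearly $\Gamma_j\le1$. Their sum is

$$
\Gamma(T)=\sum_{j\in T}\big(L(T)-L(T-j)\big)-L(T).
$$

For $j\in S$ we have

$$
\partial_j\Lambda(S)=\mathbb E_T[y_j(T)+\Gamma_j(T)\mid j\in T],\qquad \mathbb E_T[B_T(z_j)\mid j\in T]=2F_S(z_j)-F_{S-j}(z_j).
$$

Hence

$$
\rho_j(S)=2\big(F_{S-j}(z_j)-F_S(z_j)\big)+\mathbb E_T[\zeta_j(T)-\Gamma_j(T)\mid j\in T].
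$$

Square and sum, using (10), $\|\zeta(T)\|^2\le2J$ and $\Gamma_j^2\le\Gamma_j$. This gives

$$
\sum_{j\in U}\mathbb E\rho_j^2=2\,\mathbb E\sum_{j\in S}\rho_j^2\le C\big(J+\mathbb E\Gamma(T)\big). \tag{12}
$$

**Step 3: the third moment.** Let $b_{ij}=\mathbb E\sigma_i\partial_j\Lambda$. For $i\ne j$ this equals $2\mathbb E\sigma_i\sigma_j\Lambda(S)$, so $b$ is symmetric. Bessel's inequality gives $\sum_ib_{ij}^2\le1$, and symmetry then gives $\sum_jb_{ij}^2\le1$. Bessel's inequality also gives $\sum_i(c_{ij}-b_{ij})^2\le\mathbb E\rho_j^2$.

Take $u_i,v_j$ from (F4) and (11). Since $|c_{ij}|\le\min\{1,u_i+v_j\}$,

$$
\sum_{i,j}|c_{ij}|^3\le2\sum_{i,j}(u_i+v_j)b_{ij}^2+2\sum_{i,j}(c_{ij}-b_{ij})^2\le C\big(J_{|U|}+\mathbb E\Gamma(T)\big). \tag{13}
$$

Here $T$ is a $\frac14$-subset of $U$.

**Step 4: thinning at a random rate.** Let $\theta$ be uniform on $[\frac k{2(n+1)},\frac k{n+1}]$, let $W$ be a $\theta$-subset of $U$, and define $A_U=\mathbb EA^\circ_W$. Assume $|U|\le n+1$. By concavity, $\mathbb E[J_{|W|}\mid\theta]\le J_k$.

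We first bound $\Gamma$. For a $t$-subset $T_t$ of $U$, let $G(t)=tL(U)-\mathbb EL(T_t)$. Differentiating the product measure gives $\mathbb E\Gamma(T_t)=G(t)-tG'(t)$. With $a=k/(8(n+1))$, Lemma B.1(b) gives $0\le G\le4J_k$ on $[a,2a]$. Hence

$$
\mathbb E\Gamma(T_{\theta/4})=\frac2a\int_a^{2a}G+G(a)-2G(2a)\le12J_k .
$$

For $i\ne j$ we have $c_{ij}(A,U)=\mathbb E_\theta\big[\theta\,\mathbb E[c_{ij}(A^\circ,W)\mid\theta,\ i,j\in W]\big]$. Jensen's inequality and (13) now give, for $q\ge3$,

$$
\sum_{i,j}|c_{ij}(A,U)|^q\le\mathbb E\Big[\theta^{q-2}\sum_{i,j\in W}|c_{ij}(A^\circ,W)|^3\Big]\le C(k/n)^{q-2}J_k .
$$

To bound $\mathcal E$, fix $t=\theta/2$. Let $F^t_U=\mathbb EF_S$ for a $t$-subset $S$, and let $d_j=\mathbb E[F_S(z_j)-F_{S-j}(z_j)\mid j\in S]$. Then

$$
F^t_U(z_j)=\mathbb E[F_S(z_j)\mid j\in S]-(1-t)d_j,\qquad F^t_U(z_j)-F^t_{U-j}(z_j)=td_j .
$$

Summing over $j$ and using (10),

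$$
t\,\mathcal E(F^t,U)\le\mathbb E\mathcal E(F,S)+\mathbb EL(S)-tL(U)\le CJ_k.
$$

Since $A=\mathbb E_\theta F^{\theta/2}$ and $\mathcal E$ is convex in the rule, (1) follows.

Finally, take $U\sim P^{n+1}$. The bound $\sum_jA_{U-j}(z_j)\le L(U)+\mathcal E(A,U)$, together with $\mathbb EL(U)\le(n+1)R^*$, gives the excess risk in (2). A replacement is a deletion followed by an insertion, so $\|\Delta\|_q\le2\|c_{12}(A,U)\|_q$. Exchangeability and (1) give the stability bound. Letting $q\to\infty$ covers the last case. ∎

### B.4 Proof of Theorem 2.2

**Step 1: a gadget.** Let $D\ge2^{10}$ be a power of two. By the Erdős–Sachs theorem there is a finite connected 3-regular graph of girth greater than $8D$.

Color its edges with $D$ colors so that every path of length $D$ uses more than $D/32$ colors. To see that this is possible, color at random. A given path fails with probability at most $2^D32^{-D}$. It shares an edge with at most $D^22^{D-1}$ such paths, itself included. Since $e\,16^{-D}D^22^{D-1}\le1$, the Lovász local lemma applies. Let $E_1,\dots,E_D$ be the color classes.

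Fix a vertex $v_0$. Let $\Omega$ consist of the edge sets $\omega$ whose odd-degree vertices form $\{v_0\}\triangle\{v\}$ for some vertex $v=v(\omega)$. Give $\omega$ the $D$ *atoms*

$$
X(\omega)=\{(l,\omega\cap E_l):l\in[D]\}.
$$

For a neighbor $b$ of $v=v(\omega)$, let $\omega^b=\omega\triangle\{vb\}$. Then $v(\omega^b)=b$, and exactly one atom changes.

Call the directed edges *probes*, and put

$$
O(w)=\{(a,b):\mathrm{dist}(w,a)<\mathrm{dist}(w,b)\le D\}.
$$

The gadget has three properties.

**(G1)** *If $|X(\omega)\setminus X(\omega')|\le D/32$, then $\mathrm{dist}(v(\omega),v(\omega'))<D$.* Indeed, $\omega\triangle\omega'$ contains a path between these vertices and uses at most $D/32$ colors.

**(G2)** *The sum $\sum_{b\sim v}(\mathbf 1\{(v,b)\in O(w)\}-\mathbf 1\{(b,v)\in O(w)\})$ is always at least $-1$, and is at least $1$ if $\mathrm{dist}(v,w)<D$.* By the girth bound, a vertex within distance $D$ of $w$ has at most one neighbor closer to $w$, and its other neighbors are farther.

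**(G3)** *The sets $O(w)$ have VC dimension at most $3$.* Suppose four probes $(a_i,b_i)$ are shattered, so that some $O(w_0)$ contains them all. Number them so that $b_1,b_2$ are farthest apart among the heads. Every $w$ with probes 1 and 2 in $O(w)$ lies in the ball of radius $2D$ about $w_0$, which is an isometrically embedded tree. The four-point inequality in this tree gives $\mathrm{dist}(w,b_j)\le\max_{i=1,2}\mathrm{dist}(w,b_i)\le D$. So membership of probes 3 and 4 depends only on the side of each edge on which $w$ lies. Two edges cut a tree into at most three parts, so one of the four patterns is missing.

**Step 2: the problem.** For each $D$, take $r=\lceil D^{1/\alpha-1}\rceil$ disjoint copies of the gadget. Put $K=rD$, so that $D^{1/\alpha}\le K\le2D^{1/\alpha}$. The space $\mathcal Z$ consists of all atoms and probes of all copies at all scales $D$.

A hypothesis of scale $D$ is a tuple $h=(\omega_1,\dots,\omega_r)$. Let $X_h$ be the set of its $K$ atoms. Its loss is

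- $1-D^{-1}\mathbf 1\{z\in X_h\}$ on an atom $z$;
- $\frac12+\frac12\mathbf 1\{z\in O(v(\omega_s))\}$ on a probe $z$ of copy $s$ at scale $D$;
- $0$ on probes of other scales.

One more hypothesis $h_0$ has loss $1$ on all atoms and $0$ on all probes.

**Step 3: every ERM has rate $n^{-\alpha}$.** Let $P_n$ be the empirical law. Let $\lambda_D$ and $\hat\lambda_D$ be the true and empirical masses of the probes at scale $D$. Summing variances shows that $Y=\sup_D|\lambda_D-\hat\lambda_D|$ has mean at most $n^{-1/2}$.

Put $g_h=\ell(h,\cdot)-\ell(h_0,\cdot)$. At scale $D$ we have $\lambda_D/2-1/D\le Pg_h\le\lambda_D$, and likewise for $P_n$. Call $D$ *light* if $\lambda_D\le4/D$, and let $Z=\sup|(P-P_n)g_h|$ over $h_0$ and the hypotheses of light scale. All other hypotheses have larger risk than $h_0$.

If an ERM $\hat h$ has a scale that is not light, then $\hat\lambda_D\le2/D<\lambda_D/2$. In that case $|(P-P_n)g_{\hat h}|\le2\lambda_D\le4Y$. So the excess risk of an ERM is always at most $2Z+4Y$.

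Let $p=1/(1-\alpha)\in(1,2]$. By Hölder's inequality, the atoms contribute at most $D^{-1}K^\alpha\|P-P_n\|_{\ell_p}\le2\|P-P_n\|_{\ell_p}$ to $Z$. A binomial variable $V$ with mean $\mu$ satisfies $\mathbb E|V-\mu|^p\le\mathbb E|V-\mu|+\operatorname{Var}V\le3\mu$. Hence $\mathbb E\|P-P_n\|_{\ell_p}\le3n^{-\alpha}$.

The probes contribute at most $Y+\sup_{D\text{ light}}Z_D$. Here $Z_D=\sum_{s\le r}\sup_w|(P-P_n)O_s(w)|$, and $O_s(w)$ is $O(w)$ in copy $s$. If the probes of a copy have mass $\lambda$, its summand has mean at most $C\min\{\lambda,\sqrt{\lambda/n}\}$. The second bound follows from (G3), symmetrization and Dudley's bound, conditionally on the sample points that are probes of this copy. For light $D$, Cauchy–Schwarz gives

$$
\mathbb EZ_D\le CD^{-1}\min\{1,\sqrt{K/n}\}\le CD^{-1}(K/n)^\alpha\le Cn^{-\alpha}.
$$

By the Efron–Stein inequality, $\operatorname{Var}Z_D\le4\lambda_D/n$. These variances sum to at most $4/n$. Therefore $\mathbb EZ\le Cn^{-\alpha}$.

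**Step 4: accuracy forces the loss on a probe to move.** Let $c=2^{-10}$ and suppose $\mathrm{Ex}_n(A)\le c/D$. Let $P_\omega$ be uniform on $X(\omega)$. A *state* is a triple $(\omega,b,t)$ with $b\sim v(\omega)$ and $t\in[0,1]$. It defines the law

$$
(1-\mu_t)\big[(1-t)P_\omega+tP_{\omega^b}\big]+\mu_t\,\delta_{(v(\omega),b)},\qquad\mu_t=ct(1-t)/D .
$$

Give the $r$ copies independent states $(\omega_s,b_s,t_s)$, and let $P$ be the average of their laws. Take $\omega_s$ and $b_s$ uniform. Independently, take $t_s=0$ with probability $1/2$. Otherwise draw $t_s$ from the density proportional to $(t(1-t))^{-2/3}$, whose normalizing constant is less than $6$.

Let $d_s(h)$ be the fraction of $X(\omega_s)$ in copy $s$ that lies outside $X_h$, with $X_{h_0}=\varnothing$. Comparison with the hypothesis $(\omega_1,\dots,\omega_r)$ gives

$$
R(h)-R^*\ge\frac1{rD}\sum_{s:\,t_s=0}d_s(h)-\frac1{D^2}-\frac cD .
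$$

Let $s$ be uniform on $[r]$, and draw $h$ from the rule's output. Then $\mathbb E[d_s(h)\mid t_s=0]\le6c<1/128$. So, given $t_s=0$, we have $d_s(h)\le1/32$ with probability at least $3/4$.

Let $z_s=(v(\omega_s),b_s)$. Let $\phi(t)=\mathbb E_SA_S(z_s)$, viewed as a function of $t_s=t$ with the other parameters fixed. The map $(\omega,b)\mapsto(\omega^b,v(\omega))$ is a measure-preserving involution. It exchanges the laws at $t=0$ and $t=1$ and reverses the probe. Writing $\bar z_s$ for the reversed probe, (G1) and (G2) give

$$
\mathbb E[\phi(0)-\phi(1)]=\mathbb E[A_S(z_s)-A_S(\bar z_s)\mid t_s=0]\ge\frac16\Big(\frac34-\frac14\Big)=\frac1{12}. \tag{14}
$$

Here we used that $b_s$ is a uniform neighbor, independent of $h$ given $\omega_s$, when $t_s=0$.

The two endpoint laws are at total variation distance $1/K$, so (14) forces $n\ge K/12$. Choosing the least admissible $D$ with $K>12n$ shows $\varepsilon_n\gtrsim n^{-\alpha}$. This completes part 1.

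**Step 5: moving costs stability.** Let $3\le q<\infty$ and $1/q+1/q'=1$. Let $\Delta_s$ be the $L_q$ norm of $A_S(z_s)-A_{S^I}(z_s)$ under $P$.

For $0<t<1$, the derivative of $P$ in $t_s$ satisfies $\|\dot P\|_{\ell_1}\le4/K$. The score $\chi=\dot P/P$ is centered and satisfies $|\chi|\le2/(t(1-t))$. Therefore

$$
\|\chi\|_{L_{q'}(P)}\le\|\dot P\|_{\ell_1}^{1-1/q}\|\chi\|_\infty^{1/q}\le4K^{1/q-1}(t(1-t))^{-1/q}.
$$

Write $S=(Z_1,\dots,Z_n)$. Since $S^i$ is independent of $Z_i$, Hölder's inequality gives

$$
|\phi'(t)|=\Big|\sum_i\mathbb E\,\chi(Z_i)\big(A_S(z_s)-A_{S^i}(z_s)\big)\Big|\le4nK^{1/q-1}(t(1-t))^{-1/q}\Delta_s .
$$

The probe $z_s$ has mass $\mu_{t_s}/r$. Hence $\beta_{n,q}(A)^q\ge\frac1r\sum_s\mu_{t_s}\Delta_s^q$ for every choice of states. Averaging gives

$$
\mathbb E\big[t_s(1-t_s)\Delta_s^q\mid t_s>0\big]\le(2D/c)\,\beta_{n,q}(A)^q .
$$

Integrate the bound on $\phi'$, using $(t(1-t))^{-2/q}\le(t(1-t))^{-2/3}$ and Jensen's inequality. With (14), this gives

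$$
\frac1{12}\le24nK^{1/q-1}\,\mathbb E\big[(t_s(1-t_s))^{1/q}\Delta_s\mid t_s>0\big]\le24nK^{1/q-1}(2D/c)^{1/q}\beta_{n,q}(A).
$$

Thus $\beta_{n,q}(A)\ge D^{\frac1\alpha-\frac{1+\alpha}{\alpha q}}/(Cn)$. Taking $D$ to be the largest power of two with $D\le c/\eta$ proves (3). The constant does not depend on $q$, so the case $q=\infty$ follows. ∎

### B.5 Proof of Corollary 2.3

Let $q^*=1+1/\alpha\ge3$. For $q\le q^*$, take $k=n$ in (2) and use $\beta_{n,q}\le\beta_{n,q^*}\lesssim n^{-\alpha}$. Theorem 2.2(1) gives the matching lower bound.

For $q>q^*$, take $k=\lceil n^{\gamma/\alpha}\rceil\le n$, which balances the two bounds in (2). For the lower bound, put $\eta=\mathrm{Ex}_n(A)+\beta_{n,q}(A)$. Either $\eta>2^{-20}$, or (3) gives $\eta^{q^*(1-1/q)}\ge c_\alpha/n$. In both cases $\eta\gtrsim n^{-\gamma}$. ∎

## C Proofs of Results in Section 3

**Proof of Corollary 3.1.** Let $U$ be an i.i.d. sample of Poisson$(2n)$ size, with a $\frac12$-subset $S$. Then $S$ and its complement are independent samples of Poisson$(n)$ size. By (5) and Lemma B.1(b),

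$$
n\,\mathbb ER(B_S)=\mathbb E\big(B_S[U]-B_S[S]\big)\le\mathbb EL(U)-\mathbb EL(S)+CJ_{2n}\le\tfrac12\mathbb EL(U)+CJ_{2n}.
$$

Now use $\mathbb EL(U)\le2nR^*$ and $J_{2n}\le2J_n$. ∎

**Proof of Corollary 3.2.** Take $k=n$ and $q=3$ in (1), and apply Markov's inequality. ∎

**Proof of Corollary 3.3.** The first bound is (3) with $\eta=Mn^{-1/2}$. For the second, take $q=\log n$ and use $\|\Delta\|_q\le C_aq^{1/a}\|\Delta\|_{\psi_a}$. ∎
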